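\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{maintheorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\bbs}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\wn}[1]{[\![#1]\!]}
\DeclareMathOperator{\grad}{grad}

\title[Controllability of the agents by the target]{Target tracking on a sphere and controllability of the agents by the target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the multi-agent system of Choi, Kwon and Seo for target tracking on a sphere, without acceleration information, and ask what the target can do to its pursuers. In flat space it has no influence on their relative positions. On the sphere, we consider all admissible rotation operators that are rotation invariant and analytic away from antipodal pairs. For all but one of them, the target can steer any number of identical agents approximately along arbitrary curves, and exactly between any two nondegenerate states, in any time and for any gains. If its speed is unrestricted, it can do so while staying arbitrarily close to a prescribed smooth path in the H\"older norm $C^{1/2}$. The exponent $1/2$ is sharp. The exceptional operator is the differential of the logarithm map. With suitably scaled gains, and if no agent starts antipodal to the target, it gives practical rendezvous with every smooth, uniformly continuous target. No other operator in the class does.
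\end{abstract}

\maketitle

\section{Introduction}

In a target tracking problem, agents use the observed motion of a target to approach it. For double integrators in flat space, Olfati-Saber \cite{O} separated the dynamics into a translational part, driven by the target, and a structural part, in which the target does not appear. On a manifold, the velocity of the target must be carried to the position of an agent before it can be used, and this requires a choice of transport map \cite{BM}. Conditions for convergence to a moving target have been obtained on the sphere \cite{CKS}, on Riemannian manifolds \cite{ABHY,AH,LWR} and on the hyperboloid \cite{SSRS}.

We consider the model of Choi, Kwon and Seo \cite{CKS} without their extra control law. A \emph{target} is a smooth curve $z(t)\in\bbs^2$. The positions $q_i\in\bbs^2$ and velocities $p_i\in T_{q_i}\bbs^2$ of $N$ agents satisfy
\begin{equation}\label{main}
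\begin{aligned}
\dot q_i&=p_i,\\
\dot p_i&=-\|p_i\|^2q_i+g_i(q)+c_q\Pi_{q_i}z+c_p\big(M_{z\to q_i}\dot z-p_i\big).
\end{aligned}
\end{equation}
Here $\Pi_xv=v-\langle v,x\rangle x$, the gains $c_q,c_p$ are positive, and the cooperative control is
\[
g_i(q)=\frac1N\sum_{j=1}^N\sigma(\|q_i-q_j\|^2)\,\Pi_{q_i}q_j
\]
with an arbitrary smooth function $\sigma$. The model in \cite{CKS} takes for $M$ the regularized rotation operator
\[
P_{z\to x}=\langle z,x\rangle I+xz^T-zx^T.
\]
On tangent vectors this is the transport map $v\mapsto(z\times v)\times x$, which also appears in \cite{BM}. In \cite[Appendix A]{CKS}, $P$ is selected from a family of admissible matrices with two free parameters. We allow every analytic, rotation invariant choice from that family.

\begin{definition}
An \emph{admissible operator} is a matrix function on $\Omega=\{(z,x)\in\bbs^2\times\bbs^2:z\ne-x\}$ of the form
\[
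M_{z\to x}=P_{z\to x}+a(s)(z\times x)(z\times x)^T+b(s)(z-sx)(z\times x)^T,\qquad s=\langle z,x\rangle,
\]
where $a$ and $b$ are real analytic on $(-1,1]$.
\end{definition}

Such an operator maps $T_z\bbs^2$ into $T_x\bbs^2$. Besides $P$, two examples with $b=0$ will be relevant. Rodrigues' operator $R$ has $a(s)=1/(1+s)$. The \emph{logarithmic operator} $L$ has
\[
a(\cos\theta)=\frac{\theta-\sin\theta\cos\theta}{\sin^3\theta}.
\]
On $T_z\bbs^2$ it is the differential of the Riemannian logarithm $z\mapsto\log_xz$. Solutions of \eqref{main} are continued as long as $q_i\neq-z$ for all $i$. For $M=P$ there is no singularity, and they are continued for all time.

The works above ask whether the agents can catch the target. We reverse the roles: \emph{which motions can the target impose on the agents, and how does the answer depend on the rotation operator?} The target has two degrees of freedom, and all agents obey the same law, so one might expect it to have little influence on their formation. We show that it has complete control unless $M=L$.

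\begin{definition}
Let $z\in\bbs^2$. A state $(q,p)\in(T\bbs^2)^N$ is \emph{nondegenerate} for $z$ if $q_i\ne-z$ for all $i$ and $(q_i,p_i)\ne\pm(q_j,p_j)$ for $i\ne j$. A configuration $q$ is in \emph{general position} for $z$ if $q_i\ne-z$ for all $i$ and $q_i\ne\pm q_j$ for $i\ne j$.
\end{definition}

For $0<\alpha\le1$, we write $\|u\|_{C^\alpha}=\|u\|_\infty+\sup_{t\ne r}\|u(t)-u(r)\|/|t-r|^\alpha$. We also put $\|u\|_{C^0}=\|u\|_\infty$.

\begin{maintheorem}\label{thm1}
Let $M\ne L$ be admissible, and let $N\geq1$ and $c_q,c_p,T,\eps>0$. Let $\bar z$ be a target on $[0,T]$, and let $(q^0,p^0)$ and $(q^1,p^1)$ be nondegenerate for $\bar z(0)$ and $\bar z(T)$, respectively. Let $\bar q:[0,T]\to(\bbs^2)^N$ be any continuous curve from $q^0$ to $q^1$.

Then there is a target $z$, equal to $\bar z$ near $t=0$ and $t=T$, such that the solution of \eqref{main} starting from $(q^0,p^0)$ exists on $[0,T]$ and
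\[
\|z-\bar z\|_{C^{1/2}}<\eps,\qquad \|q-\bar q\|_\infty<\eps,\qquad (q(T),p(T))=(q^1,p^1).
\]
\end{maintheorem}

\begin{remark}
\begin{enumerate}
\item The theorem covers $P$, $R$ and every other bounded admissible operator, since $L$ is unbounded near antipodal pairs.
\item Two agents with the same position and velocity never separate. Thus some nondegeneracy is necessary.
\item We may take $\bar z$ constant, so that the target hardly leaves one point. We may also regard $\bar z$ as the true target and $z$ as the measured one. Then an arbitrarily small error in the measured path can dictate the motion of every agent.
\item The targets we construct oscillate at high speed. The practical rendezvous theorem of \cite{CKS} concerns targets with a given bound on the angular velocity and its derivative.
\end{enumerate}
\end{remark}

The next theorem shows that Theorem \ref{thm1} fails for every larger H\"older exponent, and that for $L$ it fails even in the uniform norm.

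\begin{maintheorem}\label{thm2}
Assume either that $M$ is admissible and $1/2<\alpha\le1$, or that $M=L$ and $\alpha=0$. Let $(\bar q,\bar p)$ solve \eqref{main} on $[0,T]$ for a target $\bar z$, with $\bar q_i(t)\ne-\bar z(t)$ for all $i,t$. There are $\delta,C>0$ such that, for every target $z$ with $\|z-\bar z\|_{C^\alpha}\le\delta$, the solution with the same initial state exists on $[0,T]$ and
\[
\|q-\bar q\|_\infty+\|p-\bar p\|_\infty\le C\|z-\bar z\|_{C^\alpha}.
\]
\end{maintheorem}

As in \cite{CKS}, practical rendezvous means that $\limsup_{t\to\infty}\max_i\|q_i(t)-z(t)\|$ tends to zero as the gains tend to infinity. For targets without a speed bound, this property characterizes $L$.

\begin{maintheorem}\label{thm3}
\begin{enumerate}
\item Let $M=L$ and $c_q=\kappa c_p^2$ with fixed $\kappa>0$. Let $z$ be a uniformly continuous target on $[0,\infty)$, and put $\varpi(h)=\sup_{|t-r|\le h}\|z(t)-z(r)\|$. Fix an initial state with $q_i(0)\ne-z(0)$ for all $i$. There are $C,\eta>0$ such that, for all sufficiently large $c_p$, the solution is global and
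\[
\max_i\|q_i(t)-z(t)\|\le Ce^{-\eta c_pt}+C\varpi(1/c_p),\qquad t\ge0.
\]
\item Let $M\ne L$ be admissible. Fix $\eps>0$, a point $z_0$, an initial state nondegenerate for $z_0$, and a countable set of pairs $(c_q,c_p)$. There is a target on $[0,\infty)$ with $z(0)=z_0$, $\|z-z_0\|_{C^{1/2}}<\eps$ and $z(t)\to z_0$, which has the following property. For each of these pairs, the solution either ceases to exist in finite time or satisfies
\[
\limsup_{t\to\infty}\max_i\|q_i(t)-z(t)\|\ge\sqrt2.
\]
For $M=P$, the second alternative always holds.
\end{enumerate}
\end{maintheorem}

Let us compare Theorem \ref{thm1} with earlier controllability results. In linear consensus networks, a symmetry among the followers prevents control by a leader \cite{RJME}. For nonlinear swarms, control near consensus and control to flocks and mills are studied in \cite{CFPT,CKRT}, with forces applied to selected agents. The closest results concern identical particles under a common control. Agrachev and Sarychev \cite{AS2} control first-order ensembles, including ensembles on $\bbs^2$. Kazandjian, Pozzoli and Sigalotti \cite{KPS} prove small-time exact controllability of finite mechanical ensembles in $T^*\R^d$ and $T^*\mathbb T^d$. Those works use specially chosen control fields with free coefficients. Here the agents interact, the forces are fixed by the tracking law, and the only control is a point confined near a given path. We prescribe the whole trajectory as well as the final state, and we determine all admissible operators and all H\"older exponents for which this is possible. To our knowledge, these questions have not been considered before.

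Several of our tools are classical. The effect of small fast loops is known from averaging theory \cite{KJ}. The threshold $1/2$ and its disappearance for commuting fields are familiar from \cite{Y,Ly,Su}. Generating new forces through $\nabla_XX$ is the method of symmetric products \cite{BL,BS}, which we iterate as in the saturation method of \cite{AS1}. Recovering both signs from a sum of squares is also used in \cite{BDP}. The difficulty is to combine these tools for an arbitrary operator and arbitrarily many agents, with a small perturbation at the critical exponent. We attach a curvature $K$ to $M$, and show that it vanishes only for $L$. If $K$ is singular, its singularities distinguish the agents. If it is regular, a degree-doubling identity for spherical harmonics produces forces that distinguish them.

Section \ref{sec2} introduces the curvature and a comparison estimate. Section \ref{sec3} constructs forces from oscillations of the target. In Section \ref{sec4}, we show that these forces act independently on all agents. The three theorems are proved in Section \ref{sec5}, and Section \ref{sec6} contains concluding remarks.

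\section{Preliminary: curvature of a rotation operator and motivations}\label{sec2}

\subsection{The problem in $\R^3$}
The flat counterpart of \eqref{main} is
\[
\ddot q_i=\frac1N\sum_j\sigma(\|q_i-q_j\|^2)(q_j-q_i)+c_q(z-q_i)+c_p(\dot z-\dot q_i).
\]
The differences $q_i-q_j$ satisfy a closed system without $z$. Moreover, the velocity of the target enters through the exact differential $dz$, so a closed loop of the target contributes no net impulse. On the sphere, the corresponding differential form need not be closed.

\subsection{The curvature}
For fixed $x$, the formula $\omega_x(v)=M_{z\to x}v$, $v\in T_z\bbs^2$, defines a one-form on $\bbs^2\setminus\{-x\}$ with values in the fixed plane $T_x\bbs^2$. We define the \emph{curvature} $K(z,x)\in T_x\bbs^2$ by
\[
d\omega_x=K(z,x)\,dA(z),
\]
where $dA$ is the area form. It is analytic on $\Omega$, and
\begin{equation}\label{equiv}
K(Qz,Qx)=QK(z,x)\qquad\text{for }Q\in SO(3).
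\end{equation}

\begin{lemma}\label{curv}
We have $K\equiv0$ if and only if $M=L$. In this case $\omega_x=d_z\log_xz$.
\end{lemma}

\begin{proof}
Use polar coordinates $z=x\cos\theta+e_r(\phi)\sin\theta$, with $e_\phi=x\times e_r=\partial_\phi e_r$. Then $z\times x=-e_\phi\sin\theta$. The definition of $M$ gives
\[
\omega_x=e_r\,d\theta+(A_1e_\phi+A_2e_r)\,d\phi,
\]
where $A_1=\sin\theta\cos\theta+a\sin^3\theta$ and $A_2=-b\sin^3\theta$. Hence
\[
K=\frac{(A_1'-1)e_\phi+A_2'e_r}{\sin\theta}.
\]
Since $A_1(0)=A_2(0)=0$, the curvature vanishes identically exactly when $A_1=\theta$ and $A_2=0$. This means $M=L$, and then $\omega_x=d(\theta e_r)$.
\end{proof}

For example, $K=2z\times x$ for $P$, and $K=z\times x/(1+\langle z,x\rangle)$ for $R$.

\subsection{A comparison estimate}
Write $\nabla$ and $D/dt$ for covariant derivatives on $\bbs^2$, and put
\[
G_z(t,x)=c_q\Pi_xz(t)+c_pM_{z(t)\to x}\dot z(t).
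\]
Then \eqref{main} is the case $G=G_z$ of
\begin{equation}\label{forced}
\dot q_i=p_i,\qquad\frac{Dp_i}{dt}=g_i(q)-c_pp_i+G(t,q_i).
\end{equation}
If $G$ is a smooth tangent field on $[0,T]\times\bbs^2$, solutions exist on $[0,T]$, because $\|p_i\|$ grows at most linearly. We measure such fields by
\[
\wn{G}=\sup_{0\le t\le T}\Big\|\int_0^tG(r,\cdot)\,dr\Big\|_{C^1(\bbs^2)}.
\]
Integration by parts shows that
\begin{equation}\label{osc}
\wn{f(nt)G}=O(n^{-1})
\end{equation}
whenever $f$ is continuous and $2\pi$-periodic with mean zero.

\begin{lemma}\label{comp}
Fix a smooth field $G$ and a solution $(q,p)$ of \eqref{forced}. Let $(\tilde q,\tilde p)$ be the solution for a smooth field $\tilde G$ with the same initial state. If $\wn{\tilde G-G}$ is small enough, then
\[
\|\tilde q-q\|_\infty+\|\tilde p-p\|_\infty\le C\wn{\tilde G-G}.
\]
The constants are uniform over compact smooth families of $G$ and $(q,p)$.
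\end{lemma}

\begin{proof}
Put $H(t,x)=\int_0^t(\tilde G-G)(r,x)\,dr$, $H_i=H(t,\tilde q_i)$ and $y_i=\tilde p_i-H_i$. Then
\begin{equation}\label{shift}
\dot{\tilde q}_i=y_i+H_i,\qquad
\frac{Dy_i}{dt}=g_i(\tilde q)-c_p(y_i+H_i)+G(t,\tilde q_i)-\nabla_{y_i+H_i}H.
\end{equation}
On compact subsets of $(T\bbs^2)^N$, the vector field of this system differs from that of \eqref{forced} by $O(\wn{\tilde G-G})$. Gronwall's inequality and continuation give the estimate for $(\tilde q,y)$, and hence for $(\tilde q,\tilde p)$.
\end{proof}

Some of our fields are defined only on $\Omega$. We always work near a compact family of solutions with $q_i\ne-z$. We can therefore multiply $M$ and the other given fields by a smooth cutoff $\chi(\langle z,x\rangle)$, which vanishes near antipodal pairs and equals one near the family. Derived quantities, such as $K$, are then computed from the truncated fields. This does not affect solutions that are uniformly close to the family, and we use it without further comment.

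\section{Forces generated by an oscillating target}\label{sec3}

In Sections \ref{sec3} and \ref{sec4}, we fix $T$, the gains and the initial state. Let $\F$ be a linear space of smooth maps $F(z,x)\in T_x\bbs^2$ on $\Omega$. An \emph{$\F$-motion} consists of a target $z$ and a solution of \eqref{forced} on $[0,T]$, with $q_i\ne-z$, for a field of the form
\[
G(t,x)=G_z(t,x)+\sum_{k=1}^r\lambda_k(t)F_k(z(t),x),\qquad F_k\in\F,\quad\lambda_k\in C_c^\infty(0,T).
\]
We call the sum the \emph{extra force}. The $\{0\}$-motions are solutions of \eqref{main}.

To reach a final state exactly, we need a parameter. In a \emph{family} of $\F$-motions, $z$ and the $\lambda_k$ depend smoothly on a parameter $\xi$ in a closed Euclidean ball $\B$. The $F_k$ are fixed, and the $\lambda_k$ are supported in a common compact subinterval of $(0,T)$. We \emph{approximate} a family by other families on $\B$ if their targets agree with $z$ near $t=0,T$ and
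\begin{equation}\label{dist}
\sup_{\xi\in\B}\Big(\|\tilde z-z\|_{C^{1/2}}+\|\tilde q-q\|_\infty+\|\tilde p(T)-p(T)\|\Big)
\end{equation}
can be made arbitrarily small.

\begin{definition}
The space $\F$ is \emph{realizable} if every family of $\F$-motions can be approximated by families of $\{0\}$-motions.
\end{definition}

Subspaces and increasing unions of realizable spaces are realizable. Also, if $\F$ is realizable and every family of $\F'$-motions can be approximated by families of $\F$-motions, then $\F'$ is realizable.

We suppress $\xi$ below, since all constructions are smooth in $\xi$ and all estimates are uniform on $\B$. Given a coefficient $\lambda$, we denote by $\rho\in C_c^\infty(0,T)$ a function with $0\le\rho\le1$ and $\rho=1$ on the support of $\lambda$.

\begin{lemma}\label{loops}
The space $\R K$ is realizable.
\end{lemma}

\begin{proof}
Let the extra force be $\lambda K$. Fix an integer $m$, and put $\Lambda=1+2\|\lambda\|_\infty/c_p$. We remove the extra force in $m$ equal steps.

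Let $z$ be the target before one such step. Choose a smooth positive orthonormal frame $e_1(t),e_2(t)$ of $T_{z(t)}\bbs^2$, and define
\[
\Psi(t,u)=\exp_{z(t)}(u_1e_1+u_2e_2),\qquad z_n(t)=\Psi(t,u(t)),
\]
where
\[
u(t)=\frac1{\sqrt{mn}}\Big(\rho(t)\cos nt,\ \frac{2\lambda(t)}{c_p}\sin nt\Big).
\]
Since $\exp_z$ is $1$-Lipschitz, for all sufficiently large $n$ we have
\begin{equation}\label{size}
\|z_n-z\|_\infty\le\Lambda(mn)^{-1/2},\qquad\|\dot z_n-\dot z\|_\infty\le2\Lambda(n/m)^{1/2}.
\end{equation}
Only the required size of $n$ depends on $z$.

Write $\Psi^*\omega_x=\omega_0\,dt+\omega_1\,du_1+\omega_2\,du_2$. Taylor's formula gives
\begin{equation}\label{taylor}
M_{z_n\to x}\dot z_n=M_{z\to x}\dot z+\sum_{k=1}^2\omega_k\dot u_k+\sum_{k,l=1}^2(\partial_{u_l}\omega_k)u_l\dot u_k+O(n^{-1/2})
\end{equation}
in $C^1$ with respect to $x$, with the coefficients evaluated at $u=0$. Integration by parts gives $\wn{\omega_k\dot u_k}=O(n^{-1/2})$. Moreover,
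\[
u_1\dot u_2=\frac{2\lambda}{c_pm}\cos^2nt+O(n^{-1}),\qquad
u_2\dot u_1=-\frac{2\lambda}{c_pm}\sin^2nt+O(n^{-1}).
\]
Each $u_k\dot u_k$ is a fixed smooth multiple of $\sin2nt$, up to $O(n^{-1})$. Since $\partial_{u_1}\omega_2-\partial_{u_2}\omega_1=K(z,x)$ at $u=0$, it follows from \eqref{osc} that
\[
\wn{G_{z_n}-G_z-\tfrac{\lambda}{m}K(z,\cdot)}\to0.
\]
By Lemma \ref{comp}, replacing $z$ by $z_n$ and subtracting $\lambda/m$ from the coefficient of $K$ changes $(q,p)$ by an arbitrarily small amount.

Perform this step $m$ times, with frequencies $n_{k+1}\ge4n_k$ so large that the total change of $(q,p)$ is less than $1/m$. The result is a family of $\{0\}$-motions. Let $v_k$ be the change of the target at step $k$. By \eqref{size}, for $h>0$,
\[
\sum_{k=1}^m\|v_k(t+h)-v_k(t)\|
\le2\Lambda\sqrt{\frac hm}\sum_{k=1}^m\min\big\{(n_kh)^{1/2},(n_kh)^{-1/2}\big\}
\le8\Lambda\sqrt{\frac hm}.
\]
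Also $\sum_k\|v_k\|_\infty\le2\Lambda/\sqrt m$. The total change of the target therefore has $C^{1/2}$ norm at most $10\Lambda/\sqrt m$. We conclude by letting $m\to\infty$.
\end{proof}

For a unit vector $e$, let $Q_e(u)$ be the rotation about $e$ through the angle $u$. Put
\[
D_eF(z,x)=\frac{d}{du}F(Q_e(u)z,x)\Big|_{u=0}.
\]

\begin{lemma}\label{deriv}
If $\F$ is realizable and $F\in\F$, then $\F+\R D_eF$ is realizable.
\end{lemma}

\begin{proof}
Consider a family whose extra force consists of $\lambda D_eF$ and terms from $\F$. Put
\[
z_n=Q_e(u)z,\qquad u(t)=n^{-3/4}\rho(t)\sin nt.
\]
Then $z_n-z=O(n^{-3/4})$ and $\dot z_n-\dot z=O(n^{1/4})$, so $\|z_n-z\|_{C^{1/2}}=O(n^{-1/4})$. Expand as in \eqref{taylor}, now with one variable $u$. Since $u\dot u=O(n^{-1/2})$, we obtain $\wn{G_{z_n}-G_z}\to0$.

Keep the coefficients of the terms from $\F$, and replace $\lambda D_eF(z,x)$ by
\begin{align*}
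2n^{3/4}\lambda\sin(nt)F(z_n,x)
&=2n^{3/4}\lambda\sin(nt)F(z,x)\\
&\quad+2\lambda\sin^2(nt)D_eF(z,x)+O(n^{-3/4}).
\end{align*}
By \eqref{osc}, this converges to $\lambda D_eF(z,x)$ with respect to $\wn{\cdot}$. Lemma \ref{comp} gives the required approximation by $\F$-motions.
\end{proof}

Lemmas \ref{loops} and \ref{deriv} show that
\[
\K=\operatorname{span}\{D_{e_1}\cdots D_{e_k}K:\ k\ge0,\ e_1,\dots,e_k\in\bbs^2\}
\]
is realizable. For $M=P$, this space consists only of the fields $(Az)\times x$ with $A$ a matrix. These are infinitesimal rotations in $x$, and they cannot act independently on several agents. Further forces come from the inertia of the agents. We regard a vector field $X(x)$ as a map on $\Omega$ that does not depend on $z$.

\begin{lemma}\label{square}
Let $\F$ be realizable, and let $E\subset\F$ be a finite-dimensional, rotation invariant space of smooth vector fields on $\bbs^2$. Then $\F+\operatorname{span}\{\nabla_XX:X\in E\}$ is realizable.
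\end{lemma}

\begin{proof}
It suffices to add one field $\nabla_{X_1}X_1$ at a time, with $\|X_1\|_{L^2}=1$. Complete $X_1$ to an $L^2$-orthonormal basis $X_1,\dots,X_r$ of $E$. The sum $\sum_k\nabla_{X_k}X_k$ does not depend on the choice of orthonormal basis. It is therefore a rotation invariant tangent field on $\bbs^2$, and so it vanishes.

Consider a family for the field $G+\lambda\nabla_{X_1}X_1$, where the extra force in $G$ comes from $\F$. Choose $\Lambda>\|\lambda\|_\infty$, and put $\mu_1=\rho\sqrt{\Lambda-\lambda}$ and $\mu_k=\rho\sqrt\Lambda$ for $k\ge2$. Then
\begin{equation}\label{signs}
-\sum_k\mu_k^2\nabla_{X_k}X_k=\lambda\nabla_{X_1}X_1.
\end{equation}
Define
\[
H(t,x)=\sqrt2\sum_{k=1}^r\mu_k(t)\sin(knt)X_k(x),\qquad\tilde G=G+\partial_tH.
\]
The extra force in $\tilde G$ comes from $\F$, and the target is unchanged. In the variables $(\tilde q,y)$, the corresponding solution satisfies \eqref{shift}. Recall that $Dy_i/dt=\dot y_i+\langle y_i,y_i+H_i\rangle\tilde q_i$. Thus \eqref{shift} has the form $\dot Y=\mathcal V(t,nt,Y)$, with $\mathcal V$ smooth and $2\pi$-periodic in its second argument.

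The first-order averaging theorem \cite[Chapter 2]{SVM} states that, as $n\to\infty$, the solutions of such a system converge uniformly on $[0,T]$ to the solution of the averaged system, provided the latter exists on $[0,T]$. The convergence is uniform over compact parameter sets. All terms linear in $H$ have mean zero, and $-\nabla_HH$ has mean \eqref{signs}. The averaged system is therefore that of the given family. Hence $(\tilde q,y)\to(q,p)$ uniformly. Since $H(T,\cdot)=0$, we have $\tilde p(T)=y(T)$, and \eqref{dist} tends to zero.
\end{proof}

\section{Reduction to spherical harmonics and separation of the agents}\label{sec4}

We say that $\F$ \emph{separates the agents} if the map
\[
\F\to T_{q_1}\bbs^2\times\dots\times T_{q_N}\bbs^2,\qquad F\mapsto(F(z,q_1),\dots,F(z,q_N)),
\]
is onto whenever $q$ is in general position for $z$. This section proves the following.

\begin{proposition}\label{key}
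If $M\ne L$, there is a realizable space that separates the agents.
\end{proposition}

We will use the fact that the rotation fields span every tangent plane. Consequently, an analytic function on a connected open subset of $\bbs^2$ vanishes identically if it and all its derivatives $D_{e_1}\cdots D_{e_k}$ vanish at one point.

\begin{lemma}\label{dich}
Either $\K$ separates the agents, or $K$ extends analytically to $\bbs^2\times\bbs^2$.
\end{lemma}

\begin{proof}
Suppose that separation fails at $(z_0,q)$. Then there are $v_i\in T_{q_i}\bbs^2$, say with $v_1\ne0$, such that $\sum_i\langle v_i,F(z_0,q_i)\rangle=0$ for all $F\in\K$. The set $\bbs^2\setminus\{-q_1,\dots,-q_N\}$ is connected, so on this set
\[
\langle v_1,K(z,q_1)\rangle=-\sum_{i\ge2}\langle v_i,K(z,q_i)\rangle.
\]
The right-hand side is analytic near $z=-q_1$. Hence the left-hand side extends analytically to $\bbs^2$.

Applying \eqref{equiv} to the quarter turn about $q_1$, we obtain the same conclusion with $q_1\times v_1$ in place of $v_1$. Thus $K(\cdot,q_1)$ extends analytically. Near any point $x$, choose $Q(x)\in SO(3)$ analytic with $Q(x)q_1=x$. The formula $K(z,x)=Q(x)K(Q(x)^{-1}z,q_1)$ gives the required extension.
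\end{proof}

The first case occurs for $R$, and the second for $P$. To treat the second case, let $\HH_\ell$ be the real spherical harmonics of degree $\ell\ge1$. Let $Jv=x\times v$ on $T_x\bbs^2$. For $c=\beta_1+\beta_2J\ne0$ with real $\beta_1,\beta_2$, put
\[
E_{\ell,c}=\{c\grad f:f\in\HH_\ell\}.
\]
By the Hodge decomposition, the space of $L^2$ vector fields is the sum of the spaces $\grad\HH_\ell\oplus J\grad\HH_\ell$. The representations $\HH_\ell$ of $SO(3)$ are pairwise inequivalent and have irreducible complexifications. By Schur's lemma, the irreducible invariant spaces of vector fields are exactly the $E_{\ell,c}$.

\begin{lemma}\label{seed}
If $K\not\equiv0$ extends analytically to $\bbs^2\times\bbs^2$, then some $E_{\ell,c}$ is realizable.
\end{lemma}

\begin{proof}
Let $V$ be the uniform closure of $\operatorname{span}\{K(z,\cdot):z\in\bbs^2\}$. It is nonzero and rotation invariant. By the Peter--Weyl theorem, it contains some $E_{\ell,c}$.

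Fix $z_0$, and suppose that a continuous linear functional on the continuous vector fields annihilates $F(z_0,\cdot)$ for all $F\in\K$. Its value on $K(z,\cdot)$ is an analytic function of $z$, all of whose derivatives vanish at $z_0$. Hence it annihilates $V$. By the Hahn--Banach theorem, every $X\in V$ is a uniform limit of fields $F(z_0,\cdot)$ with $F\in\K$.

Given $X\in E_{\ell,c}$ and $\delta>0$, compactness now provides finitely many $F_k\in\K$ and a smooth partition of unity $\varphi_k$ such that
\[
\sup_{z,x}\Big\|\sum_k\varphi_k(z)F_k(z,x)-X(x)\Big\|<\delta.
\]
In a family of $E_{\ell,c}$-motions, replace each term $\lambda X$ by $\sum_k\lambda\varphi_k(z)F_k(z,\cdot)$. By Gronwall's inequality, with the Lipschitz constant of the original system, the solutions change by $O(\delta)$. We have thus approximated the family by $\K$-motions.
\end{proof}

In the next lemma, inner products and $\nabla$ are extended complex bilinearly. For $\nu\in\mathbb C^3$ with $\langle\nu,\nu\rangle=0$, put $\zeta(x)=\langle\nu,x\rangle$. The functions $\zeta^\ell$ of this form span $\HH_\ell\otimes\mathbb C$.

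\begin{lemma}\label{double}
Let $c=\beta_1+\beta_2J\ne0$ and $c'=(\ell\beta_1+\beta_2J)c$. Then $c'\ne0$ and
\[
E_{2\ell,c'}\subset\operatorname{span}\{\nabla_XX:X\in E_{\ell,c}\}.
\]
\end{lemma}

\begin{proof}
The operator $c'$ is a product of two invertible operators. Put $W=\grad\zeta=\nu-\zeta x$. Then
\[
\nabla_vW=-\zeta v,\qquad\langle W,W\rangle=-\zeta^2,\qquad\langle JW,W\rangle=0.
\]
The field $Z=\zeta^{\ell-1}cW$ belongs to $E_{\ell,c}\otimes\mathbb C$, and $d\zeta(Z)=-\beta_1\zeta^{\ell+1}$. Since $J$ is parallel,
\[
\nabla_ZZ=-(\ell-1)\beta_1\zeta^{2\ell-1}cW-\zeta^{2\ell-1}c^2W=-\frac1{2\ell}\,c'\grad\zeta^{2\ell}.
\]
By polarization, the real and imaginary parts of $\nabla_ZZ$ belong to the stated span. As $\nu$ varies, they span $E_{2\ell,c'}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
By Lemma \ref{curv}, $K\not\equiv0$. If $\K$ separates the agents, we are done. Otherwise, Lemmas \ref{dich} and \ref{seed} give a realizable space $E_{\ell_0,c_0}$. Repeated use of Lemmas \ref{square} and \ref{double} then gives a realizable space
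\[
\F=\sum_{k\ge0}E_{\ell_k,c_k},\qquad\ell_k=2^k\ell_0.
\]
After multiplication by a positive number, each $c_k$ is a rotation of the tangent planes. Along a subsequence, $c_k$ converges to a rotation $c$.

Let $q$ be in general position, and fix $i$. We use harmonics that concentrate on a great circle. Since $q_j\ne\pm q_i$ for $j\ne i$, for all but finitely many unit vectors $e\in T_{q_i}\bbs^2$ the great circle through $q_i$ in the direction $e$ contains no other agent. For such an $e$, put
\[
\zeta(x)=\langle q_i,x\rangle+\sqrt{-1}\,\langle e,x\rangle,\qquad
X_k=\operatorname{Im}\big(\zeta^{\ell_k-1}c_k\grad\zeta\big)\in\F.
\]
Then $X_k(q_i)=c_ke$. For $j\ne i$ we have $|\zeta(q_j)|<1$, so $X_k(q_j)\to0$.

The image of the evaluation map is a subspace of a finite-dimensional space, and hence is closed. It therefore contains the vector with $ce$ in position $i$ and zero elsewhere. Two independent choices of $e$ give the whole $i$th factor. Since $i$ is arbitrary, $\F$ separates the agents.
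\end{proof}

\section{Analysis of the tracking models: steering, stability and practical rendezvous}\label{sec5}

\subsection{Steering}
We prove Theorem \ref{thm1}. Let $\B$ be a small closed coordinate ball in $(T\bbs^2)^N$ centered at $\xi_*=(q^1,p^1)$. For the target $\bar z$, let $q^-(t)$ be the local solution starting from $(q^0,p^0)$. Let $q^+(t,\xi)$ be the local solution whose state at time $T$ is $\xi\in\B$.

At a nondegenerate state, each of $q_i+q_j$ and $q_i-q_j$, $i\neq j$, is nonzero or has nonzero derivative. Hence, for small $t_0>0$, the curve $q^-$ is in general position for $\bar z(t)$ on $(0,2t_0]$, and so is $q^+(\cdot,\xi_*)$ on $[T-2t_0,T)$. We may assume that both stay within $\eps/4$ of $\bar q$ on these intervals.

Extend these two pieces to a smooth curve within $\eps/2$ of $\bar q$. The conditions $q_i=\pm q_j$ and $q_i=-\bar z(t)$ define finitely many closed submanifolds of codimension two in $[0,T]\times(\bbs^2)^N$. By transversality, we may choose the extension to avoid them on $[2t_0,T-2t_0]$.

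Shrink $\B$, and join this curve to $q^+(\cdot,\xi)$ by a cutoff on $[T-2t_0,T-t_0]$. We obtain a smooth family $q(t,\xi)$ that starts from $(q^0,p^0)$, ends at the state $\xi$, stays within $\eps/2$ of $\bar q$, and satisfies $q_i\ne-\bar z$. It is in general position on $[t_0,T-t_0/2]\times\B$. Its defects
\[
h_i(t,\xi)=\frac{D\dot q_i}{dt}-g_i(q)+c_p\dot q_i-G_{\bar z}(t,q_i)\in T_{q_i}\bbs^2
\]
vanish unless $2t_0\le t\le T-t_0$.

Let $\F$ be given by Proposition \ref{key}. By compactness, there are $F_1,\dots,F_r\in\F$ whose evaluations span $\prod_iT_{q_i}\bbs^2$ at every point of $[t_0,T-t_0/2]\times\B$. The solution of least Euclidean norm of
\[
\sum_{k=1}^r\lambda_k(t,\xi)F_k(\bar z(t),q_i(t,\xi))=h_i(t,\xi),\qquad i=1,\dots,N,
\]
is smooth and vanishes wherever all $h_i$ vanish. Extending it by zero, we see that $(\bar z,q)$ is a family of $\F$-motions.

Since $\F$ is realizable, this family can be approximated by a family of solutions of \eqref{main}. For a sufficiently close approximation, every member satisfies the two inequalities of Theorem \ref{thm1}. Moreover, its final state $\Phi(\xi)$ is continuous in $\xi$, and in our coordinates $\|\Phi(\xi)-\xi\|$ is smaller than the radius of $\B$. By Brouwer's theorem, the map $\xi\mapsto\xi_*+\xi-\Phi(\xi)$ has a fixed point in $\B$. At that point $\Phi(\xi)=\xi_*$, and the corresponding target has all the required properties. \qed

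\subsection{Stability}
We prove Theorem \ref{thm2}. Put $u=z-\bar z$. By Lemma \ref{comp}, it suffices to show that $\wn{G_z-G_{\bar z}}\le C\|u\|_{C^\alpha}$ when $\|u\|_{C^\alpha}\le1$. This is clear for the term $c_q\Pi_xu$.

Let $\alpha>1/2$. With the truncated matrix $M$, the remaining integral is $c_p$ times
\[
\int_0^t(M_{z\to x}-M_{\bar z\to x})\dot{\bar z}\,dr+\int_0^tM_{z\to x}\dot u\,dr.
\]
The first term is $O(\|u\|_\infty)$ in $C^1(\bbs^2)$. For the second, we use Young's inequality \cite{Y}:
\[
\Big\|\int_0^tf\,du\Big\|\le C_{\alpha,T}\|f\|_{C^\alpha}\|u\|_{C^\alpha},\qquad\alpha>\frac12.
\]
We apply it to $f=M_{z(\cdot)\to x}$ and to its first derivatives in $x$. Their $C^\alpha$ norms are bounded in terms of $\|\bar z\|_{C^\alpha}+1$, which gives the estimate.

For $M=L$, we truncate the logarithm instead of the operator. That is, we put $w(z,x)=\chi(\langle z,x\rangle)\log_xz$ and replace $L$ by $d_zw$. By Lemma \ref{curv}, this does not change the system near the given solution. The remaining integral is now
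\[
c_p\big[w(z(r),x)-w(\bar z(r),x)\big]_{r=0}^{r=t},
\]
which is $O(\|u\|_\infty)$ in $C^1(\bbs^2)$. \qed

\subsection{Practical rendezvous}
We prove Theorem \ref{thm3}.

(1) Put $w(z,x)=\log_xz$, $\tau=c_pt$, $w_i=w(z,q_i)$ and $y_i=p_i/c_p-w_i$. Let $\nabla$ act on the second argument of $w$. Since $Dw_i/dt=L_{z\to q_i}\dot z+\nabla_{p_i}w$, the system becomes
\begin{equation}\label{scaled}
\frac{dq_i}{d\tau}=y_i+w_i,\qquad
\frac{Dy_i}{d\tau}=\kappa\Pi_{q_i}z-(y_i+w_i)-\nabla_{y_i+w_i}w+c_p^{-2}g_i(q).
\end{equation}
The velocity of the target has disappeared.

First freeze $z$ and omit $g_i$. Each agent then satisfies the damped pendulum equation $Dq'/d\tau=\kappa\Pi_qz-q'$. For $Y=(q,y)$, its energy
\[
\mathcal E_z(Y)=\frac12\|y+w(z,q)\|^2+\frac\kappa2\|q-z\|^2
\]
has derivative $-\|q'\|^2$. Choose $\mathcal E_*<2\kappa$ larger than every $\frac\kappa2\|q_i(0)-z(0)\|^2$, and put $\Gamma_z=\{\mathcal E_z\le\mathcal E_*\}$. This set is compact and positively invariant, and it contains no state with $q=-z$. Its only equilibrium is $(z,0)$, with linearization $v''+v'+\kappa v=0$. By LaSalle's principle and compactness, the frozen solutions starting in $\Gamma_z$ satisfy
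\[
\|\hat Y(\tau)-(z,0)\|\le C_0e^{-\eta_0\tau}\|\hat Y(0)-(z,0)\|.
\]
By rotation invariance, $C_0,\eta_0>0$ do not depend on $z$. Choose an integer $S$ such that $C_0e^{-\eta_0S}\le1/4$ and the time-$S$ map sends $\Gamma_z$ into $\{\mathcal E_z\le\mathcal E_*/2\}$.

Return to \eqref{scaled}, and let $z_k$ be the position of the target at $\tau=kS$. For large $c_p$, all $Y_i(0)$ belong to $\Gamma_{z_0}$. Suppose that all $Y_i(kS)$ belong to $\Gamma_{z_k}$. Then
\[
r_k=\max_i\|Y_i(kS)-(z_k,0)\|
\]
is bounded independently of $k$ and $c_p$. Let $\hat Y_i$ be the solutions frozen at $z_k$ with these initial states. On $[kS,(k+1)S]$, we have $\|z-z_k\|\le S\varpi(1/c_p)$ and
\[
\|g_i(q)\|\le C\max_j\|q_j-q_i\|\le C\Big(r_k+\max_j\|Y_j-\hat Y_j\|\Big).
\]
For large $c_p$, Gronwall's inequality and continuation show that the solution exists on this interval and
\[
\max_i\|Y_i-\hat Y_i\|\le C\big(\varpi(1/c_p)+c_p^{-2}r_k\big).
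\]
Increasing $c_p$ if necessary, independently of $k$, we obtain $Y_i((k+1)S)\in\Gamma_{z_{k+1}}$ and
\[
r_{k+1}\le\tfrac12r_k+C\varpi(1/c_p).
\]
By induction, the solution is global and $r_k\le2^{-k}r_0+2C\varpi(1/c_p)$. On the $k$th interval, $\|q_i-z\|\le C(r_k+\varpi(1/c_p))$. This proves the estimate with $\eta=(\log2)/S$.

\smallskip
(2) Arrange the given pairs of gains in a sequence, indexed by $k\ge0$, in which each pair occurs infinitely often. We construct $z$ successively on the intervals $[k,k+1]$, with $z=z_0$ near every integer.

Suppose that the solution for the $k$th pair exists on $[0,k]$ and $\max_i\|q_i(k)-z_0\|<\sqrt2$. Then all agents lie in the open hemisphere centered at $z_0$, so no two are antipodal. No two have the same position and velocity, since by uniqueness this would also hold initially. The state is therefore nondegenerate. By Theorem \ref{thm1} with $\bar z=z_0$, we can choose $z$ on $[k,k+1]$ so that
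\[
\|z-z_0\|_{C^{1/2}}<2^{-k-2}\eps,\qquad\|q_1(k+1)-z_0\|\ge\sqrt2.
\]
In all other cases, put $z=z_0$ on $[k,k+1]$.

The resulting target is smooth and tends to $z_0$. Summing the norms of the pieces gives $\|z-z_0\|_{C^{1/2}}<\eps$. If the solution for one of the pairs is global, then $\max_i\|q_i-z\|\ge\sqrt2$ at time $k$ or $k+1$ whenever that pair has index $k$. This happens infinitely often. \qed

\section{Conclusion}\label{sec6}
The curvature of the rotation operator decides whether a nearly prescribed target can control its pursuers. Among the analytic, rotation invariant admissible operators, it vanishes only for the differential of the logarithm. For that operator, the tracking error is governed by the modulus of continuity of the target. For all the others, a perturbation that is arbitrarily small in $C^{1/2}$ can steer the agents between any nondegenerate states. Our construction gives no quantitative bound on the speed that this requires. Its growth with the number of agents and with the gains remains to be determined.

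\end{document}
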